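# Nonlinear ISA with Auxiliary Variables for Encoders with Memory: A Sharp Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear Independent Subspace Analysis (ISA) identifies $n$ sources of dimension $d$ under a condition on $2nd+1$ values of an auxiliary variable, provided that the encoder reads a single frame. Speech encoders often have memory, while their losses score one output frame at a time. We study smooth encoders that read $w\ge2$ frames and are invertible in the current one. We assume smooth positive source densities, and frames that are i.i.d. given the auxiliary variable.

We prove that the current sources can be a nondegenerate minimum of a regular frame-level objective only if the auxiliary variable takes at least $(2w-1)nd+1$ values. We construct sources and an objective that attain this number for all $n\ge2$, $d\ge1$ and $w\ge2$.

When $d=1$ or $w\ge8(nd)^2$, regularity and nondegeneracy are not needed. With fewer values, every model has an entangled encoder whose output has exactly the same joint law with the auxiliary variable as the sources. For general $d$ and $w$ we obtain such an encoder up to $ndw+n(w-1)$ values. For Gaussian sources we obtain one for every finite number of values, using a single past frame.

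## 1. Introduction

Speech frames can be modeled as nonlinear mixtures of a few multivariate sources whose distributions change over time. Setlur, Póczos and Black [1] use the index of a time segment as an auxiliary variable for separating these sources. Their theorem concerns an encoder $h(x_t)$ of one frame, and rests on a rank condition involving $2nd+1$ auxiliary values. Their system uses a recurrent encoder, and applies Noise Contrastive Estimation (NCE), the Hilbert-Schmidt Independence Criterion (HSIC) and a predictive loss to its individual hidden states. The one-frame count is then used to interpret the effect of segment length. We ask how far the guarantee can be extended to such encoders, allowing any source distributions and any loss of this frame-level kind.

Nonlinear Independent Component Analysis is unidentifiable without side information, in part because of measure-preserving maps [2]. Auxiliary variables remove this ambiguity [3, 4], and later work reduces the number of values needed for weaker forms of recovery or treats grouped sources [5, 6]. These results are for memoryless encoders. Identifiability results do exist for encoders that read the past [7, 8, 9], but their criteria also examine the past or the law of the whole sequence. We know of no earlier bound on the number of auxiliary values that a frame-level objective needs when the encoder has memory.

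We show that nondegenerate recovery of the current sources from a window of $w$ conditionally i.i.d. frames takes exactly $(2w-1)nd+1$ values in the most favorable smooth model (Theorems 1 and 3). Thus each further frame of memory costs another $2nd$ values. Theorem 2 gives conditions under which an entangled encoder is indistinguishable from the correct one by every frame-level objective.

The lower bounds come from viewing likelihoods as vectors indexed by the auxiliary variable, so that adding a frame becomes coordinatewise multiplication. We then use the version of Kneser's theorem due to Mirandola and Zémor [10] and, for long windows, results on Hilbert functions [11, 12]. The construction uses the product of squares familiar from the neighborliness of the moment curve [13]. It can be read as a finite-family relative of Halmos's uniqueness theorem for symmetric unbiased estimators [14].

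## 2. Theory

Throughout, $n\ge2$, $d\ge1$ and $w\ge2$. We write $D=nd$ and $M=w-1$. Smooth means $C^\infty$.

**Model.** Let $\mathcal S\subset\mathbb R^d$ be open and convex, and let $\Omega=\mathcal S^n$. The auxiliary variable $u$ takes $K<\infty$ values, each with positive probability. A frame is generated by
$$x=f(s),\qquad p(s|u)=\prod_{i=1}^n p_i(s_i|u),$$
where $f$ is a diffeomorphism and the densities are smooth and positive. Every such finite family has the energy-based form of [1]. Given $u$, the $w$ frames of a window are i.i.d. We denote the current source frame by $s$ and the previous ones by $c=(c_1,\dots,c_M)\in\Omega^M$.

**Encoders and Objectives.** After composition with $f$, an *encoder* is a smooth map $y=H(s,c)$ such that each $H(\cdot,c)$ is a diffeomorphism of $\Omega$. A *frame-level objective* is any real function $\mathcal L$ of the $K$ conditional densities $\mathbf q=(q(\cdot|u))_u$ of $y$. It may depend on the true source distributions. We write $\mathcal L(H)$ and $\mathcal L(\mathbf q)$ interchangeably.

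**Definition of Identifiability.** As in [1], the goal is to output the current sources, up to a permutation and an invertible map of each source. We take these maps to be diffeomorphisms and absorb them into the sources, so the target is $H_0(s,c)=s$.

A *mimic* is an encoder that satisfies $q(\cdot|u)=p(\cdot|u)$ for every $u$, although one of its $n$ output blocks depends on all $n$ current sources. If a mimic exists, no frame-level objective can single out the target.

**Likelihood Vectors.** Give $\mathbb R^K$ the coordinatewise product, and set
$$\mathbf p(s)=(p(s|u))_u,\qquad \ell=\log\mathbf p,\qquad \mathbf P(c)=\mathbf p(c_1)\cdots\mathbf p(c_M).$$
Define $\mathbf p_i(s_i)$ in the same way. The derivative in the direction $e\in\mathbb R^D$ is $\partial_e$.

For subspaces $A,B\subset\mathbb R^K$, the product $AB$ is the span of all products of their elements, and $A^0=\mathbb R\mathbf 1$. The stabilizer $\mathrm{St}(A)=\{\sigma:\sigma A\subset A\}$ is an algebra spanned by the indicator vectors of a partition [10, Lemma 2.7]. Kneser's theorem [10, Theorem 3.3] states that, for nonzero $A$ and $B$,
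$$\dim AB\ge\dim A+\dim B-\dim\mathrm{St}(AB).\tag{1}$$

Fix a nonempty open box $O=O_1\times\dots\times O_n\subset\Omega$ with two properties.

- **(G1)** The space $V=\operatorname{span}\mathbf p(O')$ is the same for all nonempty open $O'\subset O$.
- **(G2)** For every subspace $W$ spanned by 0–1 vectors, $\nu_W(s)=\dim\{e:\partial_e\ell(s)\in W\}$ is constant on $O$.

To obtain (G1), take an open set that minimizes the dimension of the span. To obtain (G2), shrink it finitely many times to sets where a matrix has maximal rank.

Put $E=V^M=\operatorname{span}\mathbf P(O^M)$. For $y\in O$, let $T_y\subset V$ be the span of $\mathbf p(y)$ and its first derivatives.

**Theorem 1.** *Suppose that a frame-level objective satisfies the following assumptions.*

1. ***Regularity Assumption:*** *There is a smooth $\psi:\Omega\to\mathbb R^K$ such that, for $\mathbf q-\mathbf p$ supported in any fixed compact set,*
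$$\mathcal L(\mathbf q)-\mathcal L(\mathbf p)\le\int\langle\psi,\mathbf q-\mathbf p\rangle+o(\|\mathbf q-\mathbf p\|_1).$$
2. ***Nondegeneracy Assumption:*** *For every nonzero smooth compactly supported $A:\Omega^w\to\mathbb R^D$,*
$$\liminf_{\epsilon\to0}\ \epsilon^{-2}\big[\mathcal L(H_0+\epsilon A)-\mathcal L(H_0)\big]>0.$$

*Then $K\ge(2w-1)nd+1$.*

Regularity holds for the expectation of any bounded smooth function, with bounded derivatives, of finitely many independent copies of $(y,u)$. This includes contrastive losses with such critics, and HSIC with Gaussian kernels. Since the condition is one-sided, it survives minimization over critics whenever the minimum is attained at $\mathbf p$.

Nondegeneracy is what the memoryless theory provides. With its optimal critic $r$ held fixed, logistic NCE has a second variation that is a positively weighted integral of $(\nabla_s r\cdot A)^2$. Under the separability assumption of [1], these gradients span $\mathbb R^D$.

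We first isolate the counting argument, which is used twice.

**Lemma 1.** *Suppose that $y\in O$ and $c\in O^M$ satisfy*
$$\partial_e\mathbf p(y)\,\mathbf P(c)\notin T_y^2V^{M-1}+\mathbf p(y)E\qquad\text{for all }e\ne0.\tag{2}$$
*Then $K\ge(2w-1)D+1$.*

*Proof.* Write $T=T_y$ and $X_j=TV^j$. By (2), $\dim X_0=D+1$. It suffices to show that $\dim X_j\ge\dim X_{j-1}+2D$ for $1\le j\le M$. Set
$$Y=TX_{j-1},\qquad Y'=Y+\mathbf p(y)V^j\subset X_j,\qquad v=\mathbf p(y)\mathbf p(c_1)\cdots\mathbf p(c_j).$$
For $e\neq0$, the vector $\partial_e\ell(y)v$ lies in $X_j$. It does not lie in $Y'$, since multiplying by $\mathbf p(c_{j+1})\cdots\mathbf p(c_M)$ would then contradict (2). Hence
$$\dim X_j\ge\dim Y'+D.\tag{3}$$

Let $\Sigma=\mathrm{St}(Y)$, and let $\nu$ be the constant value of $\nu_\Sigma$ on $O$. The space $\Sigma T$ contains $\Sigma\mathbf p(y)$ and all $\partial_e\ell(y)\mathbf p(y)$, so its dimension is at least $\dim\Sigma+D-\nu$. Applying (1) to $Y=(\Sigma T)X_{j-1}$ gives
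$$\dim Y\ge\dim X_{j-1}+D-\nu.\tag{4}$$

We recover the missing $\nu$ dimensions by varying a past frame. The set $W=\{\sigma\in\Sigma:\sigma v\in Y\}$ is an ideal of $\Sigma$, so it is spanned by 0–1 vectors. The argument for (3) shows that $\nu_W(y)=0$. By (G2), $\nu_W(c_1)=0$ as well.

Now let $e$ range over the $\nu$-dimensional space on which $\partial_e\ell(c_1)\in\Sigma$. The vector $\partial_e\ell(c_1)v$ lies in $\mathbf p(y)V^j$, and it lies in $Y$ only when $e=0$. Therefore $\dim Y'\ge\dim Y+\nu$. Combining this with (3) and (4) proves the lemma. ∎

*Proof of Theorem 1.* The densities $\mathbf q^\epsilon$ produced by $H_0+\epsilon A$ depend smoothly on $\epsilon$ and equal $\mathbf p$ outside a fixed compact set. Use both signs of $\epsilon$ in the two assumptions. The term of order $\epsilon$ in $\int\langle\psi,\mathbf q^\epsilon-\mathbf p\rangle$ must then vanish for every $A$, which gives
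$$\langle\partial_e\psi(s),\mathbf p(s)\mathbf P(c)\rangle=0\qquad\text{for all }s,c,e.\tag{5}$$
Differentiating (5) gives two expressions for a symmetric bilinear form:
$$\Gamma_{s,c}(e,e'):=\langle\partial_e\partial_{e'}\psi(s),\mathbf p(s)\mathbf P(c)\rangle=-\langle\partial_e\psi(s),\partial_{e'}\mathbf p(s)\mathbf P(c)\rangle.\tag{6}$$

Call $A$ *balanced* if $\int A(s,c)\mathbf P_u(c)\,dc=0$ for all $s$ and $u$. In that case
$$\partial_\epsilon q^\epsilon(s|u)\big|_{\epsilon=0}=-\operatorname{div}_s\Big(p(s|u)\int A(s,c)\mathbf P_u(c)\,dc\Big)=0,$$
so $\|\mathbf q^\epsilon-\mathbf p\|_1=O(\epsilon^2)$. The two assumptions now imply
$$\iint\Gamma_{s,c}(A,A)\,ds\,dc>0\qquad\text{for every nonzero balanced }A.\tag{7}$$

Every smooth nowhere-zero field $e(s,c)$ on an open box has a nonzero balanced multiple supported in that box. To see this, take $DK+1$ bump functions $b_l(c)$ with disjoint supports. Balancing $\sum_l\xi_l(s)b_l(c)e(s,c)$ imposes $DK$ linear equations on $\xi(s)$. These have a smooth nonzero solution near a point of maximal rank, and we multiply it by a bump function of $s$.

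If $\Gamma$ had a negative direction at some point, taking that direction as a constant field on a small box would contradict (7). If $\Gamma$ were singular throughout an open set, it would have a smooth nowhere-zero kernel field on a smaller box, again contradicting (7). So $\Gamma$ is positive semidefinite everywhere, and positive definite at some $(y,c)\in O\times O^M$.

For arbitrary $c'_2,\dots,c'_M\in O$, the function $c'_1\mapsto\Gamma_{y,c'}(e,e)$ is nonnegative. It vanishes at $c'_1=y$ by (5) and (6), because $\partial_e\mathbf p(y)\in V$. Its gradient therefore vanishes there. Polarizing in $e$, we obtain
$$\langle\partial_e\psi(y),\partial_{e'}\mathbf p(y)\,\partial_{e''}\mathbf p(y)\,Q\rangle=0\qquad\text{for all }Q\in V^{M-1}.$$
Together with (5), this shows that $\partial_e\psi(y)$ annihilates the space on the right of (2). Its pairing with the vector on the left is $-\Gamma_{y,c}(e,e)\ne0$. Lemma 1 applies. ∎

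We next drop both assumptions on the objective.

**Theorem 2.** *A mimic exists under each of the following conditions.*

- *(a) The $K$ densities $p(\cdot|u)$ are linearly independent.*
- *(b) $K\le ndw+n(w-1)$.*
- *(c) $K\le(2w-1)nd$, and either $d=1$ or $w\ge8(nd)^2$.*

**Shears.** All our mimics have the following form. Take local coordinates $y=(\tau,z)\in\mathbb R\times\mathbb R^{D-1}$ on a small part of $\Omega$, and express the density of the current frame in these coordinates. Let $\delta(y,c)$ be smooth, nonzero, compactly supported and $C^1$-small. Define $H(\cdot,c)$ as the inverse of $(\tau,z)\mapsto(\tau+\delta(y,c),z)$, extended by the identity. A change of variables gives $\mathbf q=\mathbf p+\partial_\tau\Phi$, where
$$\Phi(y)=\int\!\!\int_0^{\delta(y,c)}\mathbf p(\tau+r,z)\,\mathbf P(c)\,dr\,dc.\tag{8}$$

Some block satisfies $H_i(s,c)\ne s_i$ at some point. Moving any other source until $s$ leaves the support changes this block to $s_i$. So $H_i$ depends on every source, and $H$ is a mimic whenever $\Phi\equiv0$. The equation $\Phi(y)=0$ contains no derivatives in $y$, so we can solve it with $y$ as a parameter.

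*Proof of Theorem 2(a).* The components of $\mathbf P$ are linearly independent. Choose linearly independent $b_0,\dots,b_K\in C_c^\infty(\Omega^M)$ such that the vectors $\int b_l\mathbf P$, $1\le l\le K$, form a basis of $\mathbb R^K$. Put $\delta=\sum_l\xi_lb_l$ in (8).

At $\xi=0$ we have $\Phi=0$, and the derivative in $(\xi_1,\dots,\xi_K)$ is invertible. The implicit function theorem solves $\Phi=0$ locally by smooth functions $\xi_l(y,\xi_0)$ that vanish when $\xi_0=0$. Take $\xi_0$ to be a small bump function of $y$. ∎

For (b) and (c) this derivative need not be surjective, and we must go to higher order. Let $\mathcal C$ be the convex cone generated by $\mathbf P(O^M)$, with interior $\mathcal C^\circ$ in $E$. Put
$$Z_e(y)=\{Q\in E:\partial_e\ell(y)\,Q\in E\}.$$
Call $y\in O$ *stiff* if $Z_e(y)\cap\mathcal C^\circ=\emptyset$ for every $e\ne0$.

**Lemma 2.** *If there is no mimic, stiff points are dense in $O$.*

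*Proof.* Suppose that some nonempty open subset of $O$ contains no stiff point. We construct a mimic.

*Step 1: a smooth choice of direction.* Cover $\mathcal C^\circ$ by countably many compact balls contained in it. For each ball, the set of $y$ for which it meets some $Z_e(y)$ with $|e|=1$ is closed. By Baire's theorem, one ball works on an open set.

For this ball, the condition on $(\nabla\ell(y),e,Q)$ is semialgebraic. Semialgebraic choice and stratification [15] provide $(e,Q)$ as a function of the matrix $\nabla\ell(y)$ that is smooth on each of finitely many submanifolds. By Baire's theorem again, $\nabla\ell$ maps some open set into one of these submanifolds. There we have smooth $e(y)\ne0$ and $Q(y)\in Z_{e(y)}(y)\cap\mathcal C^\circ$.

Choose coordinates with $e=\partial_\tau$. This multiplies $\mathbf p$ by a scalar Jacobian, so we still have $\partial_\tau\mathbf p\,Q\in\mathbf pE$.

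*Step 2: a filtration.* Let $W_{-1}=0$ and $W_k(y)=\sum_{j\le k}\partial_\tau^j\mathbf p(y)E$. Shrink the coordinate box so that $W_0,\dots,W_K$ have constant dimensions. Differentiation in $\tau$ takes smooth sections of $W_k$ to sections of $W_{k+1}$.

For some $m<K$ we have $W_{m+1}=W_m$. This space is then independent of $\tau$, so it contains $\mathbf p(\tau+r,z)E$ for all small $r$. Repeatedly differentiating the relation from Step 1 gives
$$\partial_\tau^k\mathbf p\,Q\in W_{k-1}\qquad(1\le k\le m).\tag{9}$$
Let $\pi_k(y)$ be the orthogonal projection onto $W_k\cap W_{k-1}^\perp$, written in a smooth basis of that space.

*Step 3: the displacement.* Fix $y_0$ in the box. Since $Q(y_0)$ is interior to $\mathcal C$, we can write
$$Q(y_0)=\sum_l\rho_l\mathbf P(\bar c_l),$$
where the sum is finite, $\rho_l>0$, the points $\bar c_l\in O^M$ are distinct, and the vectors $\mathbf P(\bar c_l)$ span $E$.

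Take a nonzero $\beta\in C_c^\infty(\mathbb R^{DM})$ with $\int\beta=0$. Dilate it to functions $\beta_l$ with $\int\beta_l^k=\rho_l\int\beta^k$ for all $k\ge1$. Let $\chi_l\ge0$ be a bump function equal to 1 on the support of $\beta_l$. Set
$$\beta_l^\xi=\beta_l+\chi_l\sum_{j=0}^m\xi_{lj}\beta_l^j,\qquad \delta=\epsilon\sum_l\beta_l^\xi\Big(\frac{c-\bar c_l}{\eta}\Big).$$
For small $\eta>0$ the supports are disjoint and lie in $O^M$. Then (8) equals $\eta^{DM}\Psi$, where
$$\Psi=\sum_l\int\!\!\int_0^{\epsilon\beta_l^\xi(v)}\mathbf p(\tau+r,z)\,\mathbf P(\bar c_l+\eta v)\,dr\,dv\ \in\ W_m(y).$$

*Step 4: solving the equations.* The projection $\pi_k$ annihilates $\partial_\tau^j\mathbf pE$ for $j<k$. By Taylor's theorem, $\Psi_k=\epsilon^{-k-1}\pi_k\Psi$ is smooth in $(y,\epsilon,\eta,\xi)$ near $(y_0,0,0,0)$. At $\epsilon=\eta=0$,
$$\Psi_k=\frac1{(k+1)!}\,\pi_k\Big(\partial_\tau^k\mathbf p\sum_l\mu_{lk}\mathbf P(\bar c_l)\Big),\qquad \mu_{lk}=\int(\beta_l^\xi)^{k+1}.$$
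At $y=y_0$ and $\xi=0$, the inner sum is $Q(y_0)\int\beta^{k+1}$. So all the $\Psi_k$ vanish there, by (9) and $\int\beta=0$.

At the same point,
$$\frac{\partial\mu_{lk}}{\partial\xi_{lj}}=(k+1)\int\chi_l\beta_l^{j+k}.$$
Up to row factors this is a Gram matrix for each $l$. It is invertible because $\beta_l$ takes infinitely many values. Thus the moments $\mu_{lk}$ can be varied independently. Since the $\mathbf P(\bar c_l)$ span $E$, the derivative of $(\Psi_0,\dots,\Psi_m)$ in $\xi$ is surjective.

The implicit function theorem gives a smooth $\xi(y,\epsilon,\eta)$ for which all $\Psi_k$ vanish, and hence $\Psi=0$. Fix a small $\eta>0$, and then let $\epsilon$ be a sufficiently small bump function of $y$ supported near $y_0$. The resulting shear is a mimic. ∎

For the rest of this section, assume that there is no mimic. At a stiff point $y$ we have two facts.

- **(S1)** For $Q\in\mathcal C^\circ$, the map $e\mapsto\partial_e\mathbf p(y)Q$ is injective modulo $\mathbf p(y)E$. In particular $\dim V^w\ge\dim E+D$, and $\partial_e\ell(y)\notin\mathrm{St}(E)$ for $e\ne0$.
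- **(S2)** For each $e\ne0$ there is a nonzero linear functional $G$ on $E$ that is nonnegative on $\mathcal C$ and vanishes on $Z_e(y)$ and on $T_yV^{M-1}$.

Fact (S1) follows directly from the definition. For (S2), separate the subspace $Z_e(y)$ from the open cone $\mathcal C^\circ$. Since $\mathbf p(y)V^{M-1}\subset Z_e(y)$, the nonnegative function $c_1\mapsto G(\mathbf P(c))$ vanishes at $y$. So does its gradient, which gives the last assertion.

*Proof of Theorem 2(b).* Take a stiff point $y$. Let $\Sigma=\mathrm{St}(E)$ and $V_i=\operatorname{span}\mathbf p_i(O_i)$, so that $E=\prod_i(\Sigma V_i)^M$. Fix $i$ and write $E=V_iE'$, where $E'=V_i^{M-1}\prod_{l\ne i}V_l^M$. Take $e\ne0$ in block $i$, and take $G$ from (S2).

We have $\Sigma\mathbf p_i(y_i)E'\subset Z_e(y)$, because multiplication by $\partial_e\ell(y)$ turns this space into $\Sigma\,\partial_e\mathbf p_i(y_i)E'\subset E$. Let $Q'$ be one of the products of likelihood vectors that span $E'$. The function $s_i\mapsto G(\mathbf p_i(s_i)Q')$ is nonnegative on $O_i$ and zero at $y_i$, so its gradient is zero there. Hence $G$ vanishes on $S_iE'$, where
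$$S_i=\Sigma\mathbf p_i(y_i)+\{\partial_{e'}\mathbf p_i(y_i):e'\in\mathbb R^d\}\subset\Sigma V_i.$$

By (S1), $\dim S_i=\dim\Sigma+d$. Since $G\ne0$, the inclusion is strict, and $\dim\Sigma V_i\ge\dim\Sigma+d+1$.

Every nonempty partial product of the factors $\Sigma V_i$ of $E$ has stabilizer exactly $\Sigma$. Repeated use of (1) therefore gives $\dim E\ge\dim\Sigma+Mn(d+1)$. By (S1),
$$K\ge1+Mn(d+1)+nd=ndw+n(w-1)+1,$$
contrary to (b). ∎

**Hilbert Functions.** For (c) we use the following results over $\mathbb C$; see [12, Sections 2 and 5].

- *Macaulay.* If the Hilbert function of a standard graded algebra satisfies $b_j\le j$, then $b_{j+1}\le b_j$.
- *Gotzmann.* If the defining ideal is generated in degrees at most $j$, and $b_j=b_{j+1}=g\le j$, then $b_k=g$ for all $k\ge j$.
- *Bigatti–Geramita–Migliore* [11]. Let $X$ be a finite reduced set in projective space. Suppose that the first difference of its Hilbert function equals $g$ in degrees $j$ and $j+1$, where $0<g\le j$. Then the forms of degree at most $j$ vanishing on $X$ define a reduced curve of degree $g$, possibly with isolated points.

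We also use the standard fact that a finite scheme of length $g$ imposes independent conditions on forms of any degree at least $g-1$.

*Proof of Theorem 2(c).* For $d=1$ this is (b). Suppose that $w\ge8D^2$ and $K\le(2w-1)D$. We will verify (2), which contradicts Lemma 1.

*Step 1: the auxiliary values lie on a curve.* The $K$ coordinate functionals on $V$ define a finite reduced set $X\subset\mathbb P(V_{\mathbb C}^*)$ with Hilbert function $\dim V^j$. Each $\mathbf p(y)$, $y\in O$, is a linear form that vanishes nowhere on $X$. The coordinate ring of $X$ modulo this form thus has Hilbert function
$$b_j=\dim V^j-\dim V^{j-1}.$$
By (S1), $b_w\ge D$.

Some $j\in[2D,w-D-1]$ has $b_j\le2D$. Otherwise $K\ge(2D+1)(w-3D)>2Dw$, since $w\geq 8D^2>6D^2+3D$. From this index on, the sequence is nonincreasing by Macaulay's theorem, and it stays at least $D$ up to index $w$. Hence for some $j$ with $2D\le j<w$,
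$$b_j=b_{j+1}=g,\qquad D\le g\le2D.$$
Let $J$ be the ideal generated by the forms of degree at most $j$ that vanish on $X$. It defines a reduced curve $C$ of degree $g$, which is defined over $\mathbb R$.

For any $y\in O$, the quotient by $(J,\mathbf p(y))$ has dimension $g$ in degree $j$. In degree $j+1$ its dimension is at least $b_{j+1}=g$, and at most $g$ by Macaulay's theorem. By Gotzmann's theorem it has dimension $g$ in all higher degrees.

So $\Delta_y=C\cap\{\mathbf p(y)=0\}$ is a finite scheme of length $g$. Restriction identifies the degree-$w$ part of the quotient with the ring $\mathcal O_{\Delta_y}$ of functions on $\Delta_y$, after division by the $w$th power of a linear form that vanishes nowhere on $\Delta_y$. Evaluation at the $K$ coordinate functionals then gives a linear map
$$\theta:\mathcal O_{\Delta_y}\to\big(V^w/\mathbf p(y)E\big)\otimes\mathbb C.\tag{10}$$
In particular, a form of degree $w$ that vanishes on $\Delta_y$ evaluates into $\mathbf p(y)E\otimes\mathbb C$.

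*Step 2: choosing $y$.* By (G1), the set of $y$ for which $\mathbf p(y)$ vanishes at a given projective point is closed and nowhere dense in $O$. Restrict $y$ to an open set on which $\Delta_y$ avoids the finitely many singular and isolated points of $C$.

Restrict further to a neighborhood of a parameter at which the number of distinct points of $\Delta_y$ is maximal. By the argument principle, these points $\zeta_k(y)$ have constant multiplicities $m_k$ there and depend smoothly on $y$. In a local coordinate on $C$, the form $\mathbf p(y)$ is $(\zeta-\zeta_k(y))^{m_k}$ times a unit. Consequently $\partial_e\mathbf p(y)$ vanishes to order at least $m_k-1$ at $\zeta_k$.

By Lemma 2 we may fix a stiff $y$ in this neighborhood. Write $\Delta=\Delta_y$, and let $\Delta'$ be its part supported at the multiple points.

*Step 3: there are $D$ double points.* Suppose that $\partial_e\mathbf p(y)$ vanishes on $\Delta'$ for some real $e\ne0$. Then in each local ring of $\Delta$ it is either zero or a unit. Since $M-1\ge g-1$, for any form $Q$ of degree $M$ we can interpolate a form $Q'$ of degree $M-1$ such that
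$$\partial_e\mathbf p(y)\,\big(Q-\partial_e\mathbf p(y)Q'\big)=0\quad\text{on }\Delta.$$
By (10), this gives $E=Z_e(y)+T_yV^{M-1}$, first over $\mathbb C$ and hence over $\mathbb R$. That contradicts (S2).

So $e\mapsto\partial_e\mathbf p(y)|_{\Delta'}$ is injective on $\mathbb R^D$. It is also injective on $\mathbb C^D$, because $\Delta'$ is defined over $\mathbb R$. By Step 2, each multiple point contributes at most one dimension to its image. There are therefore at least $D$ multiple points. As $g\le2D$, the scheme $\Delta$ consists of exactly $D$ double points.

*Step 4: conclusion.* The nilradical $\mathfrak n$ of $\mathcal O_\Delta$ has dimension $D$ and square zero, and it is spanned by the derivatives $\partial_e\mathbf p(y)$. By (10), $T_y^2V^{M-1}\subset\mathbf p(y)E$.

By (S1), $\theta(\mathfrak n)$ has dimension $D$, so $\theta$ is injective on $\mathfrak n$. Use (G1) to choose $c_1\in O$ such that $\mathbf p(c_1)$ vanishes nowhere on $\Delta$. For $e\ne0$, the form $\partial_e\mathbf p(y)\mathbf p(c_1)^M$ gives a nonzero element of $\mathfrak n$, so it does not evaluate into $\mathbf p(y)E$. This is (2) with $c=(c_1,\dots,c_1)$. ∎

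## 3. Proposed Methodology

We now construct sources and an objective that meet the lower bound. The aim is to make the frame-level laws determine the mean of a nonnegative function that vanishes only when each output coordinate equals that coordinate in one of the input frames.

**Auxiliary Variables.** Let $\mathcal S=(0,1)^d$, and write $s^1,\dots,s^D$ for the scalar coordinates of $s$. Let $p(\cdot|0)$ be any smooth positive density that factorizes over the $n$ sources. For $1\le k\le D$ and $1\le l\le2w-1$, put $a_l=l+1$ and
$$p\big(s\,|\,(k,l)\big)=\frac{(a_l-s^k)^2\,p(s|0)}{Z_{kl}},$$
where $Z_{kl}$ normalizes the density. The sources are independent under each of these $(2w-1)D+1$ auxiliary values.

**Objective.** Let $R(a)=\prod_{l=1}^{2w-1}(a_l-a)$, which is positive on $[0,1]$. Define
$$\mathcal L^*=\sum_{k=1}^D\left(-\mathbb E[y^k\mid u=0]+\sum_{l=1}^{2w-1}\frac{Z_{kl}^w}{R'(a_l)}\,\mathbb E\Big[\frac1{y^k-a_l}\Bigm|u=(k,l)\Big]\right).$$
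This is the expectation of a fixed bounded critic of the additive form $\sum_i\psi_i(y_i,u)$ used in [1]. It involves the constants $Z_{kl}$ but not the mixing function.

**Theorem 3.** *For these sources, $K=(2w-1)nd+1$ and $\mathcal L^*$ satisfies both assumptions of Theorem 1. Its unique minimizer among encoders is $H_0$. In particular, there is no mimic.*

*Proof.* The objective is linear in $\mathbf q$, so it is regular. For a given window, put
$$\Pi_k(a)=(a-s^k)^2\prod_{j=1}^M(a-c_j^k)^2.$$
This polynomial is monic of degree $2w$, while $R$ has degree $2w-1$ and leading coefficient $-1$. Partial fractions give
$$\frac{\Pi_k(a)}{R(a)}=-a+\kappa_k(s,c)+\sum_l\frac{\Pi_k(a_l)}{R'(a_l)(a-a_l)},$$
where $\kappa_k$ is bounded and does not depend on $a$.

The likelihood ratio of the whole window between $u=(k,l)$ and $u=0$ is $\Pi_k(a_l)/Z_{kl}^w$. Substitute $a=y^k$, take expectations under $u=0$, and subtract the same identity for $H_0$. Since $\Pi_k(s^k)=0$, we obtain
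$$\mathcal L^*(H)-\mathcal L^*(H_0)=\sum_{k=1}^D\mathbb E\left[\frac{(y^k-s^k)^2\prod_j(y^k-c_j^k)^2}{R(y^k)}\Bigm|u=0\right]\ge0.\tag{11}$$

If equality holds, continuity gives $H^k(s,c)\in\{s^k,c_1^k,\dots,c_M^k\}$ everywhere. For fixed $c$, the level sets of $H^k(\cdot,c)$ are closed and nowhere dense, because $H(\cdot,c)$ is a diffeomorphism. So $H^k=s^k$ on a dense set, and hence everywhere.

For $H=H_0+\epsilon A$, the right side of (11) divided by $\epsilon^2$ tends to
$$\sum_k\mathbb E\left[\frac{A^k(s,c)^2\prod_j(s^k-c_j^k)^2}{R(s^k)}\Bigm|u=0\right].$$
This is positive when $A\ne0$, which proves nondegeneracy. ∎

## 4. Examples and Results

**Number of Auxiliary Values.** Table 1 combines the three theorems. For scale, the experiments in [1] use $n=4$, $d=128$ and segments of 30 frames, so $2nd+1=1025$. With these sizes and $w=30$, nondegenerate recovery in our model needs 30,209 values. Every model with fewer than 15,477 values has a mimic.

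*Table 1: The least $K$ for which some model of Section 2 has the stated property.*

| Property | Range | Least $K$ |
|---|---|---|
| $H_0$ is a nondegenerate minimum of a regular objective | all $d$, all $w\ge2$ | $(2w-1)nd+1$ |
| No mimic | $d=1$ or $w\ge8(nd)^2$ | $(2w-1)nd+1$ |
| No mimic | all $d$, all $w\ge2$ | between $ndw+n(w-1)+1$ and $(2w-1)nd+1$ |

**Gaussian Sources.** The assumptions of [1] do not exclude mimics. Take a finite set $\mathcal U_0$ of distinct nondegenerate Gaussian laws on $\mathbb R^d$ whose natural parameters affinely span the whole parameter space. Let $u$ be uniform on $\mathcal U_0^n$, and give source $i$ the law $u_i$.

The sources are then independent both conditionally and marginally. So $\log p(s|u)-\log p(s)$ is additive over sources, which gives realizability, and population HSIC is zero.

A change of natural parameters adds $b^\top s_i+s_i^\top Bs_i$ to a log-density, with $B$ symmetric. It contributes the vector $(b+2Bs_i,\,2Bz)$ to the separability condition of [1]. These vectors span $\mathbb R^{2d}$ whenever $z\ne0$. Varying one $u_i$ at a time shows that separability holds.

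Distinct Gaussian densities are linearly independent [16]. Theorem 2(a) therefore gives a mimic with $w=2$, however large the finite set $\mathcal U_0$ is.

**Recurrent Encoders.** A mimic with $w=2$ can be run as a recurrent network whose state is its output. Within a segment, set $y_1=f^{-1}(x_1)$ and $y_t=H(f^{-1}(x_t),y_{t-1})$. Given $u$, the state $y_{t-1}$ is independent of $x_t$. By induction, every $y_t$ has density $p(\cdot|u)$.

Later frames of the segment are also independent of $y_t$ given $u$. So this entangled network has the same population NCE loss, HSIC penalty and within-segment prediction loss as the true sources, for every critic and prediction head.

**Dependent Frames.** The proof of Theorem 2(a) does not need independent frames. Replace the integrand in (8) by the vector of smooth joint densities $p(s,c|u)$. The same argument gives a mimic whenever the $K$ functions $c\mapsto p(s_0,c|u)$ are linearly independent for one point $s_0$.

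## 5. Conclusion

For smooth models with conditionally i.i.d. frames, $(2w-1)nd+1$ is the exact least number of auxiliary values with which the current sources can be a nondegenerate minimum of a regular frame-level objective over encoders that read $w$ frames. The same number is exact for excluding mimics when $d=1$ or $w\ge8(nd)^2$. For the remaining $d$ and $w$, our bounds for excluding mimics differ by a factor below two, and closing that gap is open.

The mimics constructed here are small perturbations of the correct encoder, and we do not estimate how large they can be. The results also leave open objectives that compare several output frames, and objectives that aim to recover a summary of each source's history instead of its current value.
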